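\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{The optimal risk of adversarially robust and\\ differentially private logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small the empirical adversarial logistic loss of a private learner can be on data with margin $\gamma$. The answer covers every dimension $d\ge2$ and every $\ell_2$ budget $c<\gamma\le 1/24$. Under concentrated differential privacy it is exact up to absolute constants, logarithms included. We first sharpen the convergence bound of Hayes, Balle and Kumar for noisy adversarial training, replacing the dimension by $\min\{d,(c^2d+\log t)/\gamma^2\}$ after $t$ steps. We then show that adversarial training is suboptimal as the budget approaches the margin, by a factor of about $\sqrt{\gamma/(\gamma-c)}$. Weight decay followed by one rescaling removes this factor, and no private algorithm improves on the better of the two methods.
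\end{abstract}

\section{Optimal rates for the adversarial logistic loss on separable data}

We work with binary logistic regression in $\mathbb R^d$. Write $z_i=y_ix_i$ for the $n$ examples, with $\norm{z_i}\le1$ in the Euclidean norm. A dataset \emph{has margin $\gamma$} if some unit vector $u$ satisfies $z_i^Tu\ge\gamma$ for all $i$. For an adversarial budget $0\le c<\gamma$, put $\Delta=\gamma-c$ and
\[
L_a(\theta)=\frac1n\sum_{i=1}^n\varphi\big(m_{z_i}(\theta)\big),\qquad
\varphi(x)=\log(1+e^{-x}),\qquad m_z(\theta)=z^T\theta-c\norm\theta .
\]
This is the logistic loss under worst-case perturbations of size $c$, and its infimum is zero. \emph{Noisy adversarial training} is the iteration
\begin{equation}\label{eq:nat}
\theta^1=0,\qquad \theta^{j+1}=\theta^j-\eta\big(\nabla L_a(\theta^j)+\xi_j\big),\qquad \xi_j\sim\mathcal N(0,\sigma^2I_d)\ \text{i.i.d.},
\end{equation}
where the subgradient of the norm at the origin is taken to be zero. We write $\bar\theta^t=\frac1t\sum_{j\le t}\theta^j$.

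Hayes, Balle and Kumar \cite{hbk} gave the bound in the first row of Table~\ref{tab}. It suggests that privacy costs a factor of the dimension, that robustness shrinks the margin, and that the two effects hardly interact. We find the true dependence, over all private algorithms.

\begin{table}[t]
\centering\small
\caption{Expected empirical adversarial risk after $t\ge3$ steps, up to absolute constants. The second row is for the averaged iterate; Theorem~\ref{thm:nat} also treats the last one. The function $\psi_1$ is defined in \eqref{eq:psi}.}
\label{tab}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lll}
\toprule
\textbf{Optimizer}&\textbf{Budget}&\textbf{Bound}\\
\midrule
Adversarial training \cite{hbk}&$c<\gamma/2$&$\dfrac{\log^2t}{\eta t\Delta^2}+\dfrac{d\sigma^2}{\eta t}+\eta\sigma^2d$\\
Adversarial training (Theorem~\ref{thm:nat})&$c<\gamma$&$\dfrac{(\log t+\eta)^2}{\eta t\Delta^2}+\eta\sigma^2\min\Big\{d,\dfrac{c^2d+\log t}{\gamma^2}\Big\}$\\
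Rescaled weight decay (Theorem~\ref{thm:wd})&$c<\gamma$&$\psi_1\Big(\sqrt{(1+d\sigma^2)/(t\gamma\Delta)}\Big)$\\
\bottomrule
\end{tabular}
\end{table}

Two datasets are neighbors if they differ in one example. An algorithm is $\rho$-zCDP \cite{bs} if, for all $q>1$, the order-$q$ R\'enyi divergence between its outputs on neighbors is at most $q\rho$. This is the natural accounting for Gaussian noise. We also treat $(\epsilon,\delta)$-DP. Privacy must hold on all datasets in the unit ball. Let
\[
R^*=\inf_{\mathcal A\text{ private}}\ \ \sup_{S\text{ has margin }\gamma}\ \E\,L_a(\mathcal A(S)),
\]
where $\mathcal A$ knows $\gamma$ and $c$ and may output any vector of $\mathbb R^d$. Define
\begin{equation}\label{eq:psi}
\psi_p(x)=\min\{1,\ x\log^p(e+1/x)\},\qquad\psi_p(0)=0,
\end{equation}
and, for $N>0$,
\[
\alpha=\frac1N\sqrt{\frac{d}{\gamma(\gamma-c)}},\qquad
\Psi(N)=\min\Big\{\psi_1(\alpha),\ \ \psi_1\Big(\frac c\gamma\,\alpha\Big)+\psi_{3/2}\Big(\frac1{\gamma^2N}\Big)\Big\}.
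\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

\begin{theorem}[Optimal risk]\label{thm:main}
Let $d\ge2$, $n\ge10$ and $0\le c<\gamma\le1/24$.
\begin{enumerate}
\item[(i)] Under $\rho$-zCDP with $0<\rho\le1$, we have $R^*\asymp\Psi(n\sqrt\rho)$.
\item[(ii)] Under $(\epsilon,\delta)$-DP with $0<\epsilon\le1$ and $0<\delta\le\epsilon/(100\sqrt d)$, we have
\[
\Psi(n\epsilon)\lesssim R^*\lesssim\sqrt{\log(1/\delta)}\;\Psi(n\epsilon).
\]
\end{enumerate}
The upper bounds hold for all $\gamma\le1$ and are attained by first-order methods with polynomially many steps.
\end{theorem}

Two optimizers supply the upper bound. The first is \eqref{eq:nat} itself.

\begin{theorem}[Noisy adversarial training]\label{thm:nat}
Let the data have margin $\gamma>c$. For any $\eta>0$, $\sigma\ge0$, $t\ge1$ and $B\ge1$, put
\[
\mathcal O=e^{-B}+\frac{(B+2\eta)^2}{\eta t\Delta^2},\qquad
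\mathcal E=\min\Big\{\frac{\eta\sigma^2d}2,\ \ \eta\sigma^2\,\frac{2c^2d+16B}{\Delta^2}+2\eta\sigma\sqrt t\,e^{-B}\Big\}.
\]
Then
\[
\E L_a(\bar\theta^t)\le\frac1t\sum_{j=1}^t\E L_a(\theta^j)\le\mathcal O+\mathcal E,
\qquad
\E L_a(\theta^t)\le(et)^{2\eta}\big(\mathcal O+\mathcal E\log(et)\big).
\]
\end{theorem}

The second optimizer uses no adversarial examples. It minimizes the regularized hinge loss
\[
F(w)=H(w)+\frac\lambda2\norm w^2,\qquad H(w)=\frac1n\sum_i(1-z_i^Tw)_+,
\]
over the ball of radius $1/\gamma$. With $\Pi$ the projection on this ball and $\nabla F$ a subgradient, let
\begin{equation}\label{eq:wd}
w^1=0,\qquad w^{j+1}=\Pi\Big(w^j-\frac{2(\nabla F(w^j)+\xi_j)}{\lambda(j+1)}\Big),\qquad \bar w=\frac2{t(t+1)}\sum_{j=1}^tj\,w^j .
\end{equation}

\begin{theorem}[Rescaled weight decay]\label{thm:wd}
Let the data have margin $\gamma>c$, and suppose that $\beta=\sqrt{(4+d\sigma^2)/(t\gamma\Delta)}\le1$. Run \eqref{eq:wd} with $\lambda=\gamma^2\beta$. Then
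\[
\theta=\log(e/\beta)\,\frac{\bar w}{1-c\norm{\bar w}}\qquad\text{satisfies}\qquad \E L_a(\theta)\le4\beta\log(e/\beta).
\]
\end{theorem}

The upper bounds are proved in Appendix~\ref{app:upper} and the lower bound in Appendix~\ref{app:lower}. We record some consequences.

\paragraph{The dimension is paid for through the budget.}
Ignoring logarithms, and as long as it is below a constant, the optimal risk with $N=n\sqrt\rho$ is
\[
\frac1N\sqrt{\frac{d_c}{\gamma(\gamma-c)}},\qquad d_c=\min\Big\{d,\frac{1+c^2d}{\gamma^2}\Big\}.
\]
For $d\ge4/\gamma^2$ there are therefore three regimes. When $c\le1/\sqrt d$, the risk is $1/(\gamma^2N)$ and robustness is free. When $1/\sqrt d\le c\le\gamma/2$, it is $c\sqrt d/(\gamma^2N)$, linear in the budget. When $c\ge\gamma/2$, it is $\alpha$, which grows only as $(\gamma-c)^{-1/2}$.

\paragraph{Comparison with the earlier bound.}
Calibrating the noise and tuning the first row of Table~\ref{tab} gives $\sqrt d/(N\Delta)$ up to logarithms. General private convex optimization \cite{bst} on a ball of radius about $1/\Delta$ gives the same rate for all $c<\gamma$. The optimum is smaller by the factor $\sqrt{d/d_c}\cdot\sqrt{\gamma/\Delta}$. Each of these two factors can be arbitrarily large.

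\paragraph{Averaged and last iterates.}
The derivation in \cite{hbk} reaches the last iterate by assuming that the loss decreases along the run. If the expected loss does decrease, our bound $\mathcal O+\mathcal E$ holds for the last iterate as well. The last inequality of Theorem~\ref{thm:nat} needs no such assumption. Its price is a logarithm on the noise term and the factor $(et)^{2\eta}$, which is at most $e^2$ when $\eta\le1/\log(et)$.

\section{The role of noise, weight decay and adversarial budget}

We now explain where the terms of $\Psi$ come from, and why a second optimizer is needed.

\paragraph{Role of noise.}
The accumulated noise $W$ has standard deviation about $s=\eta\sigma\sqrt t$ in each coordinate, and so has norm about $s\sqrt d$. It changes $z^T\theta$ only by about $s$, and the penalty $c\norm\theta$ by at most about $cs\sqrt d$. Moving a distance $s(1+c\sqrt d)/\Delta$ along $u$ makes up for both. We therefore compare the iterates with a point that is shifted along $u$ and then carried by the noise. The noise cancels from the distance to this point, and only the shift is charged.

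\paragraph{Role of weight decay.}
The rescaling in Theorem~\ref{thm:wd} rests on the identity
\begin{equation}\label{eq:id}
1-m_z\Big(\frac{w}{1-c\norm w}\Big)=\frac{1-z^Tw}{1-c\norm w}\qquad(c\norm w<1).
\end{equation}
It converts hinge loss into adversarial hinge loss, magnified by up to $\gamma/\Delta$. The bias caused by weight decay is at most $\lambda(1-c\norm w)/\gamma^2$, so the magnification cancels on this term. Only the optimization error is magnified. Balancing the two gives $\Delta^{-1/2}$ in place of $\Delta^{-1}$.

\paragraph{Adversarial training near the margin.}
No choice of the number of steps, or of a constant learning rate in the range considered in \cite{hbk}, lets \eqref{eq:nat} match this rate. We prove the following in Appendix~\ref{app:sep}.

\begin{theorem}\label{thm:sep}
There is an absolute constant $K$ such that the following holds. Let $d\ge K^2$, $\gamma/2\le c<\gamma\le1/K$, $\rho\le1$, and $1\le N=n\sqrt\rho\le e^{1/(K\Delta)}$. Run \eqref{eq:nat} with any $t\ge1$, any $0<\eta\le4$, and the $\rho$-zCDP calibration $\sigma^2=8t/N^2$. On some dataset with margin $\gamma$,
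\[
\min\big\{\E L_a(\theta^t),\ \E L_a(\bar\theta^t)\big\}\gtrsim\min\Big\{1,\frac{\sqrt d}{N\Delta}\Big\}.
\]
\end{theorem}

Tuned adversarial training achieves $O(\psi_1(\sqrt d/(N\Delta)))$, so this is sharp up to a logarithm. For an example, fix $d$ and $\gamma$, take $N\asymp\sqrt d/\Delta$, and let $c\to\gamma$. The worst-case risk of adversarial training stays above a constant, while that of rescaled weight decay tends to zero.

\paragraph{Role of the budget in the lower bound.}
Half of our hard dataset is fixed and sits just beyond the margin. To reach risk $R$ on it, the output needs norm of order $\log(1/R)/\Delta$. A few further examples, too few to locate privately, require a tilt by an angle $\sqrt{\Delta/\gamma}$ in a hidden direction. The learner could try to amplify a weak estimate of that direction, but the penalty $c\norm\theta$ limits the amplification to about $\gamma/c$. When $c=0$, the fixed examples impose a limit themselves, through nets on blocks of about $\log(1/R)$ coordinates. This block size produces the exponent $3/2$.

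\section{Discussion}

Without privacy, Charles et al.\ \cite{charles} and Li et al.\ \cite{li} proved $\tilde O(1/t)$ rates for adversarial training on separable data, and Feng and Paudice \cite{feng} recently treated large learning rates. The link between robustness and regularization for support vector machines is due to Xu, Caramanis and Mannor \cite{xu}.

Without robustness, dimension-free private rates for unconstrained linear models were obtained in \cite{jt,song,arora}. Under a margin condition, Nguyen, Ullman and Zakynthinou \cite{nuz} and Bassily, Mohri and Suresh \cite{bms} reach classification error $\tilde O(1/(\gamma^2n\epsilon))$ through random projections, and Wang, Zhu and Wang \cite{wang} obtain this rate for the hinge loss. At $c=0$ our upper bound thus agrees with known rates up to logarithms.

The closest work on both requirements, besides \cite{hbk}, is that of Ghazi et al.\ \cite{ghazi}. They study the robust zero-one risk when $c$ is a fixed fraction of $\gamma$. They show that proper learners under approximate privacy need $\Omega(\sqrt d/\epsilon)$ examples, and that about $\max\{\sqrt d/\gamma,1/\gamma^2\}/\epsilon$ suffice for constant error. The observation that robustness brings the dimension back into private learning is theirs. Theorem~\ref{thm:main} concerns the logistic risk of \cite{hbk}, and gives matching bounds in all parameters from $c=0$ up to the margin.

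Our results are for empirical risk, linear predictors and $\ell_2$ perturbations. The lower bound does not cover $\gamma>1/24$, and a factor $\sqrt{\log(1/\delta)}$ remains under approximate privacy. We also do not know whether the extra factors in the last-iterate bound are necessary.

\appendix

\section{Convergence rates of the two optimizers}\label{app:upper}

The function $\varphi$ is convex, decreasing and $1$-Lipschitz. It satisfies $|\varphi'|\le\varphi$ and $(-x)_+\le\varphi(x)\le e^{-x}$, and $\varphi(x)\ge e^{-x}/2$ for $x\ge0$. Each $m_z$ is concave, positively homogeneous, superadditive and $2$-Lipschitz. In particular $L_a$ is convex. The function $\psi_1$ is nondecreasing, and $\psi_p(Cx)\le C\psi_p(x)$ for $C\ge1$.

\medskip\noindent\textbf{Noisy adversarial training.}
Write $g_j=\nabla L_a(\theta^j)$ and $G_j=\frac1n\sum_i|\varphi'(m_{z_i}(\theta^j))|$. With the convention $0/\norm0=0$,
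\[
g_j=-\frac1n\sum_i|\varphi'(m_{z_i}(\theta^j))|\Big(z_i-c\frac{\theta^j}{\norm{\theta^j}}\Big).
\]
Hence
\begin{equation}\label{eq:grad}
G_j\le\min\{1,L_a(\theta^j)\},\qquad\norm{g_j}^2\le4G_j,\qquad-u^Tg_j\ge\Delta G_j .
\end{equation}
Following Wu et al.\ \cite{wu}, we absorb the squared gradient by adding a multiple of $u$ to the comparator. For any vector $v$ and any $q\ge0$, convexity and \eqref{eq:grad} give
\begin{equation}\label{eq:step}
L_a(\theta^j)-L_a(v)+(q\Delta-2\eta)G_j\le\frac{\norm{\theta^j-v-qu}^2-\norm{\theta^j-\eta g_j-v-qu}^2}{2\eta}.
\end{equation}

\begin{lemma}\label{lem:window}
Let $1\le k\le t$, $h=t-k+1$ and $q\ge0$. Let $\theta$ be either a fixed vector or $\theta^k$. Then
\[
\frac1h\sum_{j=k}^t\E\big[L_a(\theta^j)+(q\Delta-2\eta)G_j\big]\le\E L_a(\theta)+\frac{\E\norm{\theta^k-\theta-qu}^2}{\eta h}+\mathcal E .
\]
\end{lemma}

\begin{proof}
Take $v=\theta$ in \eqref{eq:step}. For $j\ge k$ we have
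\[
\E\norm{\theta^j-\eta g_j-\theta-qu}^2=\E\norm{\theta^{j+1}-\theta-qu}^2-\eta^2\sigma^2d .
\]
Summing proves the claim with $\eta\sigma^2d/2$ in place of $\mathcal E$.

For the other term in the minimum we may assume $\sigma>0$. Put
\[
s=\eta\sigma\sqrt h,\qquad r=\frac{s(c\sqrt d+\sqrt{8B})}\Delta,\qquad W_j=-\eta\sum_{i=k}^{j-1}\xi_i,\qquad v_j=\theta+ru+W_j .
\]
Then $\theta^j-\eta g_j-v_j=\theta^{j+1}-v_{j+1}$. So \eqref{eq:step} with $v=v_j$ telescopes for every realization of the noise:
\begin{equation}\label{eq:tele}
\sum_{j=k}^t\big[L_a(\theta^j)-L_a(v_j)+(q\Delta-2\eta)G_j\big]\le\frac{\norm{\theta^k-\theta-qu-ru}^2}{2\eta}\le\frac{\norm{\theta^k-\theta-qu}^2+r^2}\eta .
\end{equation}
Fix an example $z$ and let $X=-m_z(W_j)$. Superadditivity gives $m_z(v_j)\ge m_z(\theta)+r\Delta-X$, and hence
\[
\varphi(m_z(v_j))\le\varphi(m_z(\theta))+(X-r\Delta)_+ .
\]
The variable $X$ is a $2$-Lipschitz function of a centered isotropic Gaussian with variance at most $s^2$ per coordinate, and $\E X\le cs\sqrt d$. By Gaussian concentration, $\Pr(X>cs\sqrt d+x)\le e^{-x^2/(8s^2)}$ for $x\ge0$. Thus
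\[
\E(X-r\Delta)_+\le\int_{s\sqrt{8B}}^\infty e^{-x^2/(8s^2)}\,dx\le\frac{4s}{\sqrt{8B}}\,e^{-B}\le2se^{-B}.
\]
It follows that $\E L_a(v_j)\le\E L_a(\theta)+2\eta\sigma\sqrt t\,e^{-B}$. Insert this in \eqref{eq:tele}, divide by $h$, and use $r^2/(\eta h)\le\eta\sigma^2(2c^2d+16B)/\Delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nat}]
Let $A_h=\frac1h\sum_{j=t-h+1}^t\E L_a(\theta^j)$. Apply Lemma~\ref{lem:window} with $k=1$, $\theta=Bu/\Delta$ and $q=2\eta/\Delta$. As $L_a(\theta)\le e^{-B}$, this gives $A_t\le\mathcal O+\mathcal E$. Convexity gives the bound for $\bar\theta^t$.

For the last iterate we use the suffix argument of Shamir and Zhang \cite{sz}; a similar polynomial factor arises in \cite{garrigos}. Lemma~\ref{lem:window} with $\theta=\theta^k$ and $q=0$, together with $G_j\le L_a(\theta^j)$, gives $(1-2\eta)A_h\le\E L_a(\theta^{t-h+1})+\mathcal E$. For $h\ge2$ we have $(h-1)A_{h-1}=hA_h-\E L_a(\theta^{t-h+1})$, so
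\[
A_{h-1}\le\Big(1+\frac{2\eta}{h-1}\Big)A_h+\frac{\mathcal E}{h-1}.
\]
Iterating, and using $\sum_{h=2}^t1/(h-1)\le\log(et)$, we get $A_1\le(et)^{2\eta}(A_t+\mathcal E\log(et))$.
\end{proof}

The second row of Table~\ref{tab} follows by taking $B=\log t$ and using $2\eta\sigma/\sqrt t\le\eta\sigma^2+\eta/t$. We may replace $\Delta$ by $\gamma$ in the noise term because either $\Delta\ge\gamma/2$ or $d\le4c^2d/\gamma^2$.

\medskip\noindent\textbf{Rescaled weight decay.}

\begin{proof}[Proof of Theorem~\ref{thm:wd}]
Let $w^*$ minimize $F$ over the ball, and let $\zeta=F(\bar w)-F(w^*)\ge0$. We bound $\E\zeta$ as in \cite{lsb}. Since $\lambda\le\gamma$, the noisy subgradients have second moment at most $V=4+d\sigma^2$. With $d_j=\E\norm{w^j-w^*}^2$, strong convexity and nonexpansiveness of $\Pi$ give
\[
\E F(w^j)-F(w^*)\le\frac V{\lambda(j+1)}+\frac\lambda4\big((j-1)d_j-(j+1)d_{j+1}\big).
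\]
Multiplying by $j$, summing and using convexity yields $\E\zeta\le2V/(\lambda t)$.

The point $u/\gamma$ is feasible and has zero hinge loss, so $F(w^*)\le\lambda/(2\gamma^2)$. Therefore
\[
H(\bar w)\le\zeta+\frac\lambda{2\gamma^2}\big(1-\gamma^2\norm{\bar w}^2\big)\le\zeta+\frac\lambda{\gamma^2}\big(1-\gamma\norm{\bar w}\big)\le\zeta+\frac\lambda{\gamma^2}\big(1-c\norm{\bar w}\big).
\]
Also $1-c\norm{\bar w}\ge\Delta/\gamma$. Put $B=\log(e/\beta)$. From $\varphi(Bx)\le e^{-B}+B(1-x)_+$ and \eqref{eq:id},
\[
L_a(\theta)\le e^{-B}+\frac{B\,H(\bar w)}{1-c\norm{\bar w}}\le e^{-B}+B\Big(\frac\lambda{\gamma^2}+\frac{\gamma\zeta}\Delta\Big).
\]
With $\lambda=\gamma^2\beta$, the last bracket has expectation at most $3\beta$, and $e^{-B}\le\beta B$.
\end{proof}

\noindent\textbf{Privacy and tuning.}
We now prove the upper bounds of Theorem~\ref{thm:main}, using three facts from \cite{bs}. Adding $\mathcal N(0,\sigma^2I)$ to a statistic of sensitivity $\Gamma$ is $\Gamma^2/(2\sigma^2)$-zCDP. The zCDP parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

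The gradients in \eqref{eq:nat} and \eqref{eq:wd}, with subgradients chosen example by example, have sensitivity at most $4/n$. Both methods are thus $\rho$-zCDP when $\sigma^2=8t/N^2$ and $N=n\sqrt\rho$. Whenever a bound below exceeds one, or $\beta>1$, we output $0$, whose loss is $\log2$.

For weight decay take $t=\lceil N^2/d\rceil$. Then $\beta\le\sqrt{12}\,\alpha$, so $R^*\lesssim\psi_1(\alpha)$. If $c\ge\gamma/2$, then $\psi_1(\alpha)\le2\psi_1(c\alpha/\gamma)$, and $R^*\lesssim\Psi(N)$ follows.

For adversarial training, given $s>0$, take $t=\lceil sN\rceil$ and $\eta=sN/(\sqrt8\,t)\le1$. Then $\eta\sigma\sqrt t=s$ and $\eta\sigma^2=\sqrt8\,s/N$, so Theorem~\ref{thm:nat} gives
\[
\E L_a(\bar\theta^t)\lesssim e^{-B}+\frac{B^2}{sN\Delta^2}+\min\Big\{\frac{sd}N,\ \frac{s(c^2d+B)}{N\Delta^2}+se^{-B}\Big\}.
\]
The choice $s=B/(\Delta\sqrt d)$ and $B=\log(e+N\Delta/\sqrt d)$ gives the bound $O(\psi_1(\sqrt d/(N\Delta)))$ quoted after Theorem~\ref{thm:sep}.

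Now let $c\le\gamma/2$, and put $x=1/(\gamma^2N)$ and $x'=c\alpha/\gamma\ge c\sqrt d/(\gamma^2N)$. Choose $s=\min\{\sqrt B,B/(c\sqrt d)\}$. The bound becomes $O(e^{-B/2}+B^{3/2}x+Bx')$. Taking $B=2\log(e+1/(x+x'))$ gives $R^*\lesssim\psi_{3/2}(x)+\psi_1(x')$. With the bound from weight decay, this proves the upper bound in (i). For (ii), take $\rho=\epsilon^2/(9\log(1/\delta))$.\qed

\section{Lower bound for all private algorithms}\label{app:lower}

Assume the hypotheses of Theorem~\ref{thm:main} and fix a private algorithm. Let $N=n\sqrt\rho$ in case (i) and $N=n\epsilon$ in case (ii), so that $N\le n$. Let $R>0$ be an upper bound on its expected loss over all datasets with margin $\gamma$. We show that $R\gtrsim\Psi(N)$. As $\Psi\le1$, we may assume $R\le R_0$ for a sufficiently small absolute constant $R_0$. Put
\[
B=\tfrac12\log(1/R),\qquad\kappa=\sqrt{\Delta/\gamma}\le1,\qquad r=\min\{\lceil n/N\rceil,\lfloor n/2\rfloor\}.
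\]
Note that $\varphi(B)\ge\sqrt R/2$. For $p\in\{1,3/2\}$ we will use
\begin{equation}\label{eq:self}
R\gtrsim x\log^p(1/R)\quad\Longrightarrow\quad R\gtrsim\psi_p(x).
\end{equation}
This is clear for $x\ge1/e$. For smaller $x$, either $R\ge\sqrt x\gtrsim\psi_p(x)$ or $\log(1/R)\ge\frac12\log(1/x)$.

Privacy enters only through the next lemma.

\begin{lemma}\label{lem:priv}
If $S$ and $S'$ differ in at most $r$ examples, and $X$ is a function of the output with values in $[0,X_{\max}]$, then
\[
\E_SX\le e^4(\E_{S'}X^2)^{1/2}+\frac{X_{\max}}{6\sqrt d}.
\]
\end{lemma}

\begin{proof}
We have $r\le2n/N$. A $\rho$-zCDP algorithm is $r^2\rho$-zCDP for groups of size $r$ \cite{bs}. In case (i) the order-two R\'enyi divergence is therefore at most $2r^2\rho\le8$, and Cauchy--Schwarz gives the claim. In case (ii), group privacy holds with parameters $r\epsilon\le2$ and $re^{r\epsilon}\delta\le2e^2/(100\sqrt d)\le1/(6\sqrt d)$. Hence $\E_SX\le e^2\E_{S'}X+X_{\max}/(6\sqrt d)$.
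\end{proof}

\noindent\textbf{Hidden examples.}
Fix $1\le D\le d-1$. Let $e_0$ be the first coordinate vector, and identify $\mathbb R^D$ with the next $D$ coordinates. For an output $\theta$, let $a=e_0^T\theta$ and let $P$ be its component in $\mathbb R^D$. Let $\mathcal V=[-1,1]^D/\sqrt D$. Call an example $z$ \emph{compatible} with $v\in\mathcal V$ if
\[
\norm z\le1\qquad\text{and}\qquad z^T(e_0+\kappa v)\ge\gamma+\Delta/2 .
\]
Since $\gamma\norm{e_0+\kappa v}\le\gamma(1+\kappa^2/2)=\gamma+\Delta/2$, a dataset whose examples are all compatible with the same $v$ has margin $\gamma$.

The following lemma uses the fingerprinting method \cite{buv,dssuv}, with replication and padding as in \cite{bst}.

\begin{lemma}\label{lem:hide}
Let $S_0$ consist of $\lceil n/2\rceil$ examples, each compatible with every $v\in\mathcal V$, and let
\[
\mathcal G=\Big\{\theta:\ \frac1n\sum_{z\in S_0}\varphi(m_z(\theta))\le R^{3/4}\Big\}.
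\]
Suppose that there are $\Lambda\ge1$ and a measurable map $f$ from $\mathcal G$ to the unit ball of $\mathbb R^D$ such that, for all $\theta\in\mathcal G$ and $w\in\mathcal V$,
\begin{equation}\label{eq:hyp}
a\ge\frac B{2\Delta},\qquad P^Tw\le\kappa a\Big(\Lambda f(\theta)^Tw+\frac1{16}\Big).
\end{equation}
Then, with a constant that does not depend on $R_0$,
\[
R\gtrsim\log(1/R)\,\min\Big\{1,\frac{\sqrt D}{\Lambda N\sqrt{\gamma\Delta}}\Big\}.
\]
\end{lemma}

\begin{proof}
Set $f=0$ outside $\mathcal G$, and write $f$ for its value at the output. For $w\in\{\pm1\}^D/\sqrt D$ define
\[
z(w)=(\gamma+\Delta/2-\kappa/8)\,e_0+w/2 .
\]
This example is compatible with $v$ whenever $w^Tv\ge1/4$. Since $\gamma\le1/24$, we have $\frac32\Delta=\frac32\gamma\kappa^2\le\kappa/16$. For $\theta\in\mathcal G$, using $\norm\theta\ge a>0$ and \eqref{eq:hyp},
\begin{equation}\label{eq:viol}
m_{z(w)}(\theta)\le\Big(\frac{3\Delta}2-\frac\kappa8\Big)a+\frac{P^Tw}2\le-\frac{\kappa a}{32}\big(1-16\Lambda f^Tw\big).
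\end{equation}
Let
\[
M=\max\Big\{1,\Big\lfloor\min\Big\{\frac{\sqrt D}{3000\Lambda},\frac n{2r}\Big\}\Big\rfloor\Big\}.
\]
Then $Mr\le\lfloor n/2\rfloor$. As $r\ge n/N$ or $r\ge n/3$, also $Mr/n\gtrsim\min\{1,\sqrt D/(\Lambda N)\}$.

We will draw random $w_1,\dots,w_M$. The dataset $S$ consists of $S_0$, of $r$ copies of each $z(w_i)$, and of enough copies of $(\gamma+\Delta)e_0$ to reach size $n$. Let $\mathcal M$ be the event that $S$ has margin $\gamma$, and let
\[
Y=\frac1M\sum_{i=1}^M(1-16\Lambda f^Tw_i)_+\in[0,17\Lambda].
\]
By \eqref{eq:viol}, $\varphi(x)\ge(-x)_+$ and $\kappa a\ge B/(2\sqrt{\gamma\Delta})$,
\[
R\ge\E[L_a(\theta)\mathbf 1_{\mathcal M}]\ge\frac{Mr}n\cdot\frac B{64\sqrt{\gamma\Delta}}\cdot\E[Y\mathbf 1_{\mathcal M}\mathbf 1_{\theta\in\mathcal G}].
\]
Outside $\mathcal G$ we have $Y=1$, and Markov's inequality gives $\Pr(\mathcal M,\ \theta\notin\mathcal G)\le R^{1/4}$. The last expectation is therefore at least $\E Y-17\Lambda\Pr(\mathcal M^c)-R^{1/4}$. Since $R_0$ is small, it suffices to choose the $w_i$ so that
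\begin{equation}\label{eq:goal}
\E Y-17\Lambda\Pr(\mathcal M^c)\ge e^{-8}/9 .
\end{equation}

\emph{Case $\sqrt D<3000\Lambda$.} Here $M=1$. Draw $w_1$ uniformly. All examples are compatible with $v=w_1$, so $\mathcal M$ always holds. Build $S'$ in the same way from an independent copy of $w_1$. By symmetry, the event $f^Tw_1\le0$ has probability at least $1/2$ when the algorithm is run on $S'$. Apply Lemma~\ref{lem:priv} to its indicator, with $S$ and $S'$ exchanged, and average using Jensen's inequality. This gives
\[
\tfrac12\le e^4\Pr\nolimits_S(f^Tw_1\le0)^{1/2}+\tfrac16 .
\]
Since $Y\ge1$ on this event, \eqref{eq:goal} follows.

\emph{Case $\sqrt D\ge3000\Lambda$.} Here $\Lambda M\le\sqrt D/3000$. Draw $\mu$ uniformly from $[-1,1]^D$. Given $\mu$, draw independent vectors $\chi_1,\dots,\chi_M\in\{\pm1\}^D$ with independent coordinates and mean $\mu$. Put $w_i=\chi_i/\sqrt D$ and $v=\mu/\sqrt D$.

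Each $w_i^Tv$ is an average of $D$ independent variables in $[-1,1]$ with mean $1/3$. By Hoeffding's inequality it is below $1/4$ with probability at most $e^{-D/288}$. Since $\sqrt D\,e^{-D/288}\le8$,
\[
17\Lambda\Pr(\mathcal M^c)\le17\Lambda Me^{-D/288}\le17\cdot8/3000<0.05 .
\]
Next fix $i$ and let $X=(f^T(\chi_i-\mu))_+\le2\sqrt D$. Obtain $S'$ by resampling $\chi_i$ given $\mu$, which changes at most $r$ examples. Given $\mu$, the output on $S'$ is independent of $\chi_i$, so on $S'$ the variable $X$ has second moment at most $1$. Lemma~\ref{lem:priv} and Jensen's inequality give
\[
\E f^T(\chi_i-\mu)\le e^4+1/3\le55 .
\]
Under the uniform prior, $\E[\mu\mid\chi_1,\dots,\chi_M]=\sum_i\chi_i/(M+2)$. The output depends on $\mu$ only through the $\chi_i$. Hence
\[
\frac2{M+2}\sum_i\E f^T\chi_i=\sum_i\E f^T(\chi_i-\mu)\le55M .
\]
Thus $\frac1M\sum_i\E f^Tw_i\le83M/\sqrt D$, and $\E Y\ge1-16\cdot83/3000>1/2$. This proves \eqref{eq:goal}.
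\end{proof}

\noindent\textbf{The term due to robustness.}
Let $c>0$ and $D=d-1$. Let $S_0$ consist of copies of $z_0=(\gamma+\Delta)e_0$. For $\theta\in\mathcal G$ we have $\varphi(m_{z_0}(\theta))\le2R^{3/4}\le\sqrt R/2\le\varphi(B)$, and so
\[
(\gamma+\Delta)a-c\norm\theta\ge B .
\]
As $\norm\theta\ge a$, this gives $2\Delta a\ge B$. It also gives
\[
c^2\norm P^2\le\big((\gamma+\Delta)^2-c^2\big)a^2=4\gamma\Delta a^2,
\]
that is, $\norm P\le(2\gamma/c)\kappa a$. So \eqref{eq:hyp} holds with $\Lambda=2\gamma/c$ and $f=P/(\Lambda\kappa a)$. Lemma~\ref{lem:hide} and \eqref{eq:self} yield
\begin{equation}\label{eq:lb1}
R\gtrsim\psi_1(c\alpha/\gamma).
\end{equation}
For $c=0$ this is trivial.

\medskip\noindent\textbf{The term present without robustness.}
The loss increases with $c$, so $R$ also bounds the algorithm's expected loss at budget zero. In this step we therefore take $c=0$, $\Delta=\gamma$ and $\kappa=1$. Let $b$ be the largest integer with
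\[
b\le d-1,\qquad b\le\tfrac1{10}\log(1/R),\qquad2\cdot5^b\le n,
\]
and then let $k$ be the largest integer with
\[
kb\le d-1,\qquad k\le\gamma^{-2},\qquad2k5^b\le n .
\]
Both are at least $1$, and $5^b\le R^{-1/6}$. Put $D=kb$ and $\nu=\gamma\sqrt k/2\le1/2$, and split $\mathbb R^D$ into $k$ blocks $J$ of $b$ coordinates.

In each block choose a $\frac12$-net of the unit sphere with at most $5^b$ points. For each net point $\omega$, form the example $2\gamma e_0-\nu\omega$. Every $v\in\mathcal V$ has $\norm{v_J}\le1/\sqrt k$, so these examples are compatible with every $v$. Fill $S_0$ by cycling through them. Each then appears at least $\lfloor n/(2k5^b)\rfloor\ge n/(4k5^b)$ times.

Each block has a net point with $\omega^TP_J\ge\norm{P_J}/2$. For $\theta\in\mathcal G$ it follows that
\begin{equation}\label{eq:blocks}
\frac1k\sum_J\varphi\Big(2\gamma a-\frac\nu2\norm{P_J}\Big)\le4\cdot5^bR^{3/4}\le4R^{7/12}\le\frac{\sqrt R}2 .
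\end{equation}
In particular $\varphi(2\gamma a)\le\varphi(B)$, so $a\ge B/(2\gamma)$. Obtain $P'$ by projecting each $P_J$ on the ball of radius $4\gamma a/\nu=8a/\sqrt k$. Then $\norm{P'}\le8a$, and
\[
\norm{P_J-P_J'}=\frac2\nu\Big(\frac\nu2\norm{P_J}-2\gamma a\Big)_+\le\frac2\nu\,\varphi\Big(2\gamma a-\frac\nu2\norm{P_J}\Big).
\]
By \eqref{eq:blocks}, for every $w\in\mathcal V$,
\[
(P-P')^Tw\le\frac1{\sqrt k}\sum_J\norm{P_J-P'_J}\le\frac{\sqrt{kR}}\nu=\frac{2\sqrt R}\gamma\le\frac a{16}.
\]
So \eqref{eq:hyp} holds with $\Lambda=8$ and $f=P'/(8a)$. Lemma~\ref{lem:hide} gives
\begin{equation}\label{eq:D}
R\gtrsim\log(1/R)\min\{1,\sqrt D/(\gamma N)\}.
\end{equation}

Suppose that $n\le10k5^b$. Since $1/\gamma\ge\sqrt k$ and $N\le n$, we get $\sqrt D/(\gamma N)\ge k/n\ge R^{1/6}/10$. Then \eqref{eq:D} gives $R\gtrsim R^{1/6}$, which is impossible for small $R_0$.

Hence $n>10k5^b$, and the constraints involving $n$ exclude neither $b+1$ nor $k+1$. It follows that $b=\min\{d-1,\lfloor\frac1{10}\log(1/R)\rfloor\}$ and
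\[
D\ge\tfrac12\min\{d-1,\ b/\gamma^2\}\gtrsim\min\{d,\ \log(1/R)/\gamma^2\}.
\]
Now \eqref{eq:D} and \eqref{eq:self} yield
\begin{equation}\label{eq:lb2}
R\gtrsim\min\Big\{\psi_1\Big(\frac{\sqrt d}{\gamma N}\Big),\ \psi_{3/2}\Big(\frac1{\gamma^2N}\Big)\Big\}.
\end{equation}

\noindent\textbf{Combining the two terms.}
Return to the original budget. If $c\ge\gamma/2$, then \eqref{eq:lb1} gives $R\gtrsim\psi_1(\alpha)\ge\Psi(N)$. If $c\le\gamma/2$, then $\alpha\le\sqrt{2d}/(\gamma N)$. Add \eqref{eq:lb1} and \eqref{eq:lb2}, and use $\min\{x,y\}+z\ge\min\{x,y+z\}$ for $z\ge0$. This again gives $R\gtrsim\Psi(N)$, and completes the proof of Theorem~\ref{thm:main}.\qed

\section{Adversarial training with a budget close to the margin}\label{app:sep}

We prove Theorem~\ref{thm:sep} with $K=5000$. The case $t=1$ is trivial, so let $t\ge2$. Fix a unit vector $u$ and put
\[
\tau=\eta t,\qquad s=\eta\sigma\sqrt t,\qquad Q=s\sqrt d,\qquad W_j=-\eta\sum_{i<j}\xi_i .
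\]
The calibration gives $\tau\le sN$. Also $s\le Q/K$, so
\begin{equation}\label{eq:logtau}
\log(1+\tau)\le\log N+s\le\frac{1/\Delta+Q}K .
\end{equation}
Let $\hat\theta$ be either $\theta^t$ or $\bar\theta^t$. The dataset depends on the size of $Q$.

\medskip\noindent\textbf{Short runs: $Q\le1/\Delta$.}
Let every example equal $\gamma u$. We show that the iterates do not travel far enough along $u$. Put $a_j=u^T\theta^j$ and $r=\log(1+\tau\Delta^2)/\Delta$. By \eqref{eq:logtau}, $r\le2/\Delta^2$. Let $p_j=\min\{a_j,r\}u$ be the projection of $\theta^j$ on the ray $\{xu:x\le r\}$, and let $\Phi_j=\norm{\theta^j-p_j}^2$.

If $a_j\le r$, then $L_a(p_j)\le L_a(\theta^j)$. Otherwise $L_a(p_j)\le e^{-r\Delta}$. In both cases convexity gives $g_j^T(\theta^j-p_j)\ge-e^{-r\Delta}$. Writing $\omega=\theta^j/\norm{\theta^j}$, we also have
\[
\norm{g_j}^2=G_j^2\norm{\gamma u-c\omega}^2\le2\gamma G_j(\gamma-c\,u^T\omega)=-2\gamma\,u^Tg_j .
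\]
Now $\Phi_1=0$, $\Phi_{j+1}\le\norm{\theta^{j+1}-p_j}^2$, and $\E a_j=-\eta\sum_{i<j}\E u^Tg_i\ge0$. Summing over steps and using $2\gamma\eta\le1$, we get for $j\le t$
\[
\E\Phi_j\le2\tau e^{-r\Delta}+Q^2+2\gamma\eta\,\E a_j\le3/\Delta^2+\E a_j .
\]
Let $x=(\E\Phi_j)^{1/2}$. Since $\E a_j\le r+x$, we have $x^2\le5/\Delta^2+x$, and so $x\le4/\Delta$. Therefore $\Delta\,\E u^T\hat\theta\le\log(1+\tau\Delta^2)+4$. As $m_{\gamma u}(\theta)\le\Delta u^T\theta$, Jensen's inequality gives
\[
\E L_a(\hat\theta)\ge\varphi\big(\log(1+\tau\Delta^2)+4\big)\ge\frac{e^{-4}}{2(1+\tau\Delta^2)} .
\]
Finally $\tau\Delta^2\le sN\Delta^2\le N\Delta/\sqrt d$, which proves the claim in this case.

\medskip\noindent\textbf{Long runs: $Q>1/\Delta$.}
Now $Q\ge K$, and \eqref{eq:logtau} gives $\log(1+\tau)\le2Q/K$. Let a fraction $\pi$ of the examples equal $\gamma u$ and the rest equal $u$, where
\[
\pi n=\min\Big\{n,\Big\lfloor\frac{n\sqrt d}{1000\gamma N}\Big\rfloor\Big\}.
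\]
The argument of the floor exceeds $1$, so $\pi\gtrsim\min\{1,\sqrt d/(\gamma N)\}$. Also $\gamma\pi\tau\le Q/1000$. We show that the noise dominates the iterates.

Let $U_j=\eta(1-\pi)\sum_{i<j}|\varphi'(m_u(\theta^i))|$. By the formula for the gradient, for $j\le t$,
\[
\theta^j=W_j+U_ju+E_j,\qquad\norm{E_j}\le cU_j+2\gamma\pi\tau\le cU_j+Q/500 .
\]
Let $Z=\max_{j\le t}(|u^TW_j|+c\norm{W_j})$. Doob's $L^2$ inequality gives $\E Z\le2s+2cQ\le4Q/K$. By superadditivity,
\[
m_u(\theta^j)\ge-Z+(1-c)U_j-2\norm{E_j}\ge U_j/2-Z-Q/250 .
\]
Once $U_j\ge T:=2(Z+Q/250+\log(1+\tau))$, each further increment of $U_j$ is thus at most $\eta/(1+\tau)$. Every increment is at most $\eta\le4$. Hence $U_t\le T+5$ and $\E U_t\le Q/125+17Q/K$.

Let $\hat W$ be $W_t$ or $\frac1t\sum_{j\le t}W_j$, according to the choice of $\hat\theta$. Then
\[
\E\norm{\hat\theta-\hat W}\le2\,\E U_t+Q/500\le Q/40 .
\]
The vector $\hat W$ is a centered isotropic Gaussian. Its variance per coordinate is $s^2(t-1)/t$ or $s^2(t-1)(2t-1)/(6t^2)$, and both are at least $s^2/8$. A standard Gaussian vector has expected norm at least $\sqrt{d/2}$, so $\E\norm{\hat W}\ge Q/4$. Since $m_{\gamma u}$ is $2\gamma$-Lipschitz and $c\ge\gamma/2$,
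\[
\E L_a(\hat\theta)\ge-\pi\,\E m_{\gamma u}(\hat\theta)\ge\pi\Big(\frac{\gamma Q}8-\frac{\gamma Q}{20}\Big)\gtrsim\frac1\Delta\min\Big\{\gamma,\frac{\sqrt d}N\Big\}\ge\min\Big\{1,\frac{\sqrt d}{N\Delta}\Big\}.
\]
This completes the proof.\qed

\end{document}
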